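# THE PRICE OF BOUNDED FORGETTING IN REPEATED NASH BARGAINING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A recent formulation of continual learning selects each update by a Nash bargain in which every task tolerates a certified amount of damage. We ask how many rounds are needed to reach the Pareto front when one update may cost a task at most $\tau$ and no loss may ever rise more than $B$ above its best past value. For $n$ convex losses with curvature error $\zeta$, radius $R$, and accuracy $\epsilon\ge B\ge\tau$, we show that the optimal number of rounds over all deterministic rules is, up to absolute constants,

$$\sqrt{\frac{\zeta R^2}{\gamma}\log\Big(1+\frac{\zeta R^2\gamma}{\epsilon^2}\Big)},\qquad \gamma=\min\Big\{\tau,\frac{B}{\log n}\Big\},$$

whenever $n\ge\kappa^2$, where $\kappa=\zeta R^2/\epsilon\ge2$. For smaller $n$ our bounds match within a factor $O(\sqrt{\log\kappa})$. The total budget therefore has to be divided by the logarithm of the number of tasks, and not by the number of steps. At $\tau=B=\epsilon$ with polynomially many tasks, $O(\sqrt\kappa\log\kappa)$ rounds suffice, whereas the original bargain needs $\Omega(\kappa)$. With exponentially many tasks, every rule needs $\Omega(\kappa)$. The optimal rule is itself an asymmetric Nash bargain, with momentum and with bargaining powers that carry over between rounds.

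## 1 INTRODUCTION

Continual learning has to improve a model while limiting what it loses. Anonymous (2026) models each update as an asymmetric Nash bargain between a live task and absent past tasks. Utilities are quadratic, disagreement points are forgetting budgets, and a computable certificate bounds the damage of a step. Total forgetting is controlled by dividing a total budget among the steps. That analysis does not ask how fast a certified learner can learn. Two obstructions appear once the bargain is repeated:

- **Divided Budgets Exclude Momentum.** Under curvature error $\zeta$, a step of length $v$ carries $\zeta v^2/2$ of uncertain damage. Accelerated methods take steps whose uncertain damage far exceeds their first-order gain. Adding these amounts along a trajectory forces the rate of gradient descent.
- **Gains Cannot Be Returned.** Forgetting is commonly measured from the best past performance (Chaudhry et al., 2018). Each gain by a task then tightens its constraint permanently. A step that helped the wrong task cannot be undone, even after its effect has been observed.

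We determine the cost of both obstructions. The first can be avoided. If each player's prediction error is charged to its next surplus, and players with small surplus gain bargaining power, then $T$ steps of length at most $v$ cause only $O(\zeta v^2\log(nT))$ forgetting. The second cannot be avoided: an adversary can make the errors of order $\log n$ successive steps fall irreversibly on one task.

## 2 Related Work

**Bargaining and multi-task optimization.** Nash-MTL (Navon et al., 2022) and AuxiNash (Shamsian et al., 2023) select updates by bargaining. We take the utilities, budgets, and certificate from Anonymous (2026), whose Corollary 3 bounds cumulative forgetting by the sum of the per-step budgets.

**Multiobjective and safe optimization.** Steepest descent decreases every loss and has rate $O(1/T)$ (Fliege & Svaiter, 2000; Fliege et al., 2019). Accelerated methods attain $O(1/T^2)$ (Tanabe et al., 2022; Sonntag & Peitz, 2022), but do not hold each loss within a prescribed distance of its best past value. The closest work is Nishimura et al. (2022), who prove the accelerated rate when *at least one* loss is nonincreasing at each step. They test the variant protecting all losses only numerically, and it fails to converge on one example. Their gradients are taken at unprotected extrapolated points, whereas we protect every loss at every queried point. The multiobjective lower bounds of Sampaio (2025) embed scalar instances, while ours grow with $n$. Safe optimization (Usmanova et al., 2022; Usmanova & Levy, 2025) protects queries against constraints fixed in advance.

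**Techniques.** Our power update combines the modified barrier multiplier update (Polyak, 1992) with fixed share (Herbster & Warmuth, 1998). The momentum step has the quasi-hyperbolic form (Ma & Yarats, 2019). Restarts based on kinetic energy appear in Su et al. (2016) and, without friction, in Scagliotti & Colli Franzone (2020). Lemma 3 is a discrete form of the classical virial identity. Square roots of logarithms arise in path lengths for gradient flow on quadratics (Gupta et al., 2021) and in nested body chasing (Bubeck et al., 2020). Our lower bound uses a resisting oracle (Nemirovski & Yudin, 1983) and a halving adversary of the kind familiar from load balancing (Azar et al., 1995).

## 3 Repeated Bargaining under Forgetting Budgets

### 3.1 A One-Dimensional Motivating Example

Let every player have the loss $-2\epsilon\theta$ on $\mathbb R$, with curvature uncertainty $1$. The certified damage of a step $\Delta$ is $\frac12\Delta^2-2\epsilon\Delta$. Starting from $0$, the learner needs $\theta_T\ge\frac12$ to come within $\epsilon$ of the loss at $1$.

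The only Pareto-efficient update of the one-step game is $\Delta=2\epsilon$. The Nash bargain therefore needs at least $1/(4\epsilon)$ rounds, whatever its powers and budgets.

Changing the rule does not help if the budget is divided. Suppose one player's per-step budgets sum to at most $\epsilon$, which includes the choice of zero budget for the live task in Anonymous (2026). Summing its certificates and applying Cauchy–Schwarz gives $\theta_T^2/(2T)-2\epsilon\theta_T\le\epsilon$. Hence $T\ge1/(16\epsilon)$.

### 3.2 Players, Certificates, and Budgets

Players $i=0,\dots,n-1$ have losses $L_i:\mathbb R^p\to\mathbb R$.

**Assumption 1 (Curvature error).** For each $i$ there is a known matrix $\hat H_i\succeq0$ such that $f_i(\theta)=L_i(\theta)-\frac12\theta^\top\hat H_i\theta$ is convex with $\zeta$-Lipschitz gradient.

Every $\zeta$-smooth convex loss qualifies with $\hat H_i=0$. We assume no bound on $\hat H_i$ or on the gradients.

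A *rule* observes all values and gradients at $\theta_t$ and chooses $\theta_{t+1}=\theta_t+\Delta_t$ deterministically from its history. It has no other access to the losses. With $q_i^t(\Delta)=\langle\nabla L_i(\theta_t),\Delta\rangle+\frac12\Delta^\top\hat H_i\Delta$, Assumption 1 gives

$$q_i^t(\Delta)\le L_i(\theta_t+\Delta)-L_i(\theta_t)\le\mathcal C_i^t(\Delta):=q_i^t(\Delta)+\tfrac\zeta2\|\Delta\|^2.\tag{1}$$

Here $\mathcal C_i^t$ is the certificate of Anonymous (2026) with exact gradients. No cubic remainder is needed because Assumption 1 holds along the step.

**Definition 1 (Admissibility).** A trajectory is admissible if, for every player $i$,

$$\mathcal C_i^t(\Delta_t)\le\tau\quad\text{for all }t,\qquad\qquad L_i(\theta_t)-L_i(\theta_r)\le B\quad\text{for all }r\le t.$$

**Definition 2 (Round complexity).** Let $\sigma_t(u)=\min_i\,(L_i(\theta_t)-L_i(u))$. A run of $T$ rounds *succeeds* if $\sigma_T(u)\le\epsilon$ whenever $\|u-\theta_0\|\le R$. Let $T^\star$ be the least $T$ such that, in every dimension, some rule is admissible and succeeds on all $n$-player instances satisfying Assumption 1.

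Success means that no point of the ball improves every task by more than $\epsilon$. This is the Pareto merit function used by Tanabe et al. (2022), restricted to the ball.

Throughout, $0\le\tau\le B\le\epsilon$ and $\kappa=\zeta R^2/\epsilon\ge2$. Rescaling parameters and losses, **we take $\zeta=R=1$ and $\theta_0=0$**, so that $\kappa=1/\epsilon$. Define

$$\Phi(\gamma)=\sqrt{\gamma^{-1}\log(1+\gamma/\epsilon^2)},\qquad\Phi(0)=\kappa.$$

This function is nonincreasing, and $\Phi(c\gamma)\le c^{-1/2}\Phi(\gamma)$ for $0<c\le1$.

### 3.3 The Bargaining Program

Fix a speed $v>0$ and a horizon $T$. Put $\mu=4v^2$, $A=256$, and $\delta=1/(T+1)$. Start with powers $\alpha_i^0=1/n$, errors $e_i^{-1}=0$, and momentum $m_0=0$. Round $t$ of the *carry-over bargain* has four steps.

1. **Bargain.** Choose $(\Delta_t,b_t)$ to maximize, over $\|\Delta\|\le v$ and $b\in\mathbb R$,
$$\mu\sum_i\alpha_i^t\log s_i(\Delta,b)-b,\qquad s_i(\Delta,b)=b-e_i^{t-1}-q_i^t(\Delta)-\tfrac A2\|\Delta-m_t\|^2.\tag{2}$$
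2. **Record errors.** Move to $\theta_{t+1}$ and set $e_i^t=L_i(\theta_{t+1})-L_i(\theta_t)-q_i^t(\Delta_t)$. By (1), $0\le e_i^t\le v^2/2$.
3. **Update powers.** With $s_i^t=s_i(\Delta_t,b_t)$, set $w_i^t=\mu\alpha_i^t/s_i^t$ and $\alpha_i^{t+1}=(1-\delta)w_i^t+\delta/n$.
4. **Update momentum.** Let $\tilde m_{t+1}=\frac78m_t+\frac18\Delta_t$. If $\|\tilde m_{t+1}\|<v/16$, set $m_{t+1}=\tilde m_{t+1}$. Otherwise set $m_{t+1}=0$; the current *epoch* is then complete and a new one begins.

The objective in (2) is concave with compact superlevel sets, so its maximum is attained. Given the common budget $b_t$, the update is the asymmetric Nash solution with powers $\alpha^t$.

## 4 Retention without Dividing the Budget

**Theorem 1 (Retention).** *Let $\Lambda=50+4\log(n(T+1))$. The carry-over bargain satisfies $\mathcal C_i^t(\Delta_t)\le6v^2$ and, for every $i$ and $0\le r\le t\le T$,*

$$L_i(\theta_t)-L_i(\theta_r)\le\Lambda v^2-2v^2N(r,t),$$

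*where $N(r,t)$ counts the complete epochs contained in rounds $r,\dots,t-1$.*

Summing the certificates would give $6Tv^2$. The improvement comes from convexity. A prediction error signals that a slope has increased, and the weighted slope increases are paid for by the energy that the momentum step dissipates.

**Theorem 2 (Upper bound).** *There is an absolute constant $C$ such that, for every $n\ge1$,*

$$T^\star\le C\,\Phi\Big(\min\Big\{\tau,\frac B{\log(n\kappa)}\Big\}\Big).$$

*The bound is attained by multiobjective steepest descent followed, when needed, by the carry-over bargain.*

## 5 From Irreversible Gains to Exact Complexity

**Theorem 3 (Lower bound).** *There is an absolute constant $c>0$ such that $T^\star\ge c\,\Phi(\tau)$ for every $n\ge1$, and $T^\star\ge c\,\Phi(B/\log n)$ for $n\ge\kappa^2$. Both bounds hold with $\hat H_i=0$.*

The hard instance makes the learner traverse a sequence of hidden orthogonal directions. On each short stretch, one unknown task among exponentially many keeps curving upward. The learner must compensate it before learning which task it is, and compensation sent elsewhere cannot be recovered.

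Theorems 2 and 3 combine as follows.

**Corollary 1 (Exact round complexity).** *For $n\ge\kappa^2$, $T^\star=\Theta\big(\Phi(\min\{\tau,B/\log n\})\big)$. In particular, at $\tau=B=\epsilon$,*

$$T^\star=\Theta\Big(\sqrt{\kappa\,\log n\,\log(1+\kappa/\log n)}\Big).$$

*For every $n\ge1$, $T^\star=\Theta(\Phi(\tau))$ whenever $\tau\le B/\log(n\kappa)$.*

**When Acceleration Is Possible.** At $\tau=B=\epsilon$, the complexity is $\Theta(\sqrt\kappa\log\kappa)$ for $\kappa^2\le n\le\kappa^{O(1)}$. It is $o(\kappa)$ exactly when $\log n=o(\kappa)$. Without the forgetting constraints, $O(\sqrt\kappa)$ rounds suffice for any number of tasks (Tanabe et al., 2022), so the dependence on $n$ is caused by retention.

## 6 Discussion and Conclusion

Certified bargaining can be accelerated without giving up long-term retention. This requires a positive budget for every player, including the live one, and updates that need not be efficient in the original one-step game. With many tasks, raising the per-step budget beyond $B/\log n$ gains at most a constant factor.

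**Limitations and Future Work.** We assume convex losses, exact values and gradients, and fixed proxies that underestimate curvature. If losses are evaluated on buffers, the guarantees concern the buffer losses. The lower bound is for deterministic rules in high dimension, and it uses steep losses that do not start at their optima. For $n<\kappa^2$ a gap of $O(\sqrt{\log\kappa})$ can remain, and we do not determine the complexity for $B>\epsilon$. Constants are not optimized, and we report no experiments.

## A Proof of the Retention Bound

### A.1 Optimality Conditions

Write $\mathbb E_wx=\sum_iw_ix_i$ and define

$$a_t=\Delta_t-m_t,\qquad G_t=\mathbb E_{w^t}\nabla q^t(\Delta_t),\qquad P_t=\langle G_t,\Delta_t\rangle,$$

$$X_t=\mathbb E_{w^{t+1}}e^t,\qquad M_t=\mathbb E_{w^t}\big[e^{t-1}+q^t(\Delta_t)\big].$$

Optimality of (2) in $b$ gives $\sum_iw_i^t=1$. Hence $w^t$ and $\alpha^t$ are probability vectors, and $\mathbb E_{w^t}s^t=\mu$. The sum $e_i^{t-1}+q_i^t(\Delta_t)+s_i^t$ does not depend on $i$, so

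$$e_i^{t-1}+q_i^t(\Delta_t)-M_t=\mu-s_i^t\le\mu\log\frac\mu{s_i^t}=\mu\log\frac{w_i^t}{\alpha_i^t}.\tag{3}$$

Optimality in $\Delta$ gives $G_t=-Aa_t-\nu_t\Delta_t$, where $\nu_t\ge0$ and $\nu_t=0$ unless $\|\Delta_t\|=v$. If $\|\Delta_t\|=v$, then $\|\tilde m_{t+1}\|\ge v/8-7v/128>v/16$ and the epoch ends. Therefore

$$P_t\le-A\langle a_t,\Delta_t\rangle\ \text{ always},\qquad G_t=-Aa_t\ \text{ unless round }t\text{ completes an epoch}.\tag{4}$$

Finally, $q_i^t$ is convex and vanishes at $0$. Thus $\mathbb E_{w^t}q^t(\Delta_t)\le P_t$ and $M_t\le X_{t-1}+P_t$.

### A.2 Paying for Prediction Errors

**Lemma 1.** *With $d_t=\Delta_{t+1}-\Delta_t$,*

$$\tfrac34X_t\le P_{t+1}-P_t-\langle G_t,d_t\rangle+2\|d_t\|^2+2\delta\mu.$$

*Proof.* Abbreviate $w=w^t$, $w'=w^{t+1}$, $e=e^t$, $s=s^{t+1}$, $q=q^{t+1}(\Delta_{t+1})$, and $Y=\mathbb E_we$. We bound $\mathbb E_{w'}q-\mathbb E_wq$ from both sides.

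For any real $\rho_i$ we have $s_i\ge2\rho_i-\rho_i^2/s_i$. The power update gives $w_i/s_i\le w_i'/((1-\delta)\mu)$. Take $\rho_i=(1-\delta)(\mu-\frac{15}{16}e_i)$. Since $0\le e_i\le\mu/8$,

$$\begin{aligned}\mathbb E_ws&\ge(1-\delta)\Big[2\mu-\tfrac{15}8Y-\mu^{-1}\mathbb E_{w'}\big(\mu-\tfrac{15}{16}e\big)^2\Big]\\&\ge(1-\delta)\big[\mu-\tfrac{15}8Y+\tfrac74X_t\big]\ \ge\ \mu-\tfrac{15}8Y+\tfrac74X_t-2\delta\mu.\end{aligned}$$

Because $q_i+e_i+s_i$ is independent of $i$,

$$\mathbb E_{w'}q-\mathbb E_wq=Y-X_t+\mathbb E_ws-\mu\ge\tfrac34X_t-\tfrac78Y-2\delta\mu.\tag{5}$$

For the upper bound, let $f=\sum_iw_if_i$, $E=\nabla f(\theta_{t+1})-\nabla f(\theta_t)$, and $S=\langle E,\Delta_t\rangle$. Convexity gives

$$Y=f(\theta_{t+1})-f(\theta_t)-\langle\nabla f(\theta_t),\Delta_t\rangle\le S.$$

The gradient of a $1$-smooth convex function is cocoercive, which here reads $\|E\|^2\le S$ (Nesterov, 2004, Theorem 2.1.5). Also $\mathbb E_w\nabla L(\theta_{t+1})=G_t+E$. Using $\hat H_i\succeq0$ and $\langle E,d_t\rangle\ge-\frac18\|E\|^2-2\|d_t\|^2$, we obtain

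$$\mathbb E_wq\ge\langle G_t+E,\Delta_t+d_t\rangle\ge P_t+\langle G_t,d_t\rangle+\tfrac78Y-2\|d_t\|^2.$$

Combine this with $\mathbb E_{w'}q\le P_{t+1}$ and (5). The terms in $Y$ cancel. □

**Lemma 2.** *If rounds $r,\dots,k$ lie in one epoch, then*

$$\sum_{t=r}^kM_t\le\tfrac12v^2+2Av\|m_r\|-3A\|\tilde m_{k+1}\|^2+3\delta\mu(k-r).$$

*Proof.* Let $Q=\sum_{t=r}^k\|a_t\|^2$ and $\tilde m=\tilde m_{k+1}$. From $\tilde m_{t+1}=m_t+a_t/8$ we get

$$\langle a_t,\Delta_t\rangle=4\big(\|\tilde m_{t+1}\|^2-\|m_t\|^2\big)+\tfrac{15}{16}\|a_t\|^2.$$

By (4) and $\|m_r\|\le v/16$,

$$\sum_{t=r}^kP_t\le\tfrac14Av\|m_r\|-4A\|\tilde m\|^2-240Q.\tag{6}$$

Since $X_{r-1}\le v^2/2$, this settles $k=r$.

Suppose $k>r$. For $r\le t<k$ we have $G_t=-Aa_t$ and $d_t=a_{t+1}-\frac78a_t$. Young's inequality and Cauchy–Schwarz give

$$\begin{aligned}-\sum_{t=r}^{k-1}\langle G_t,d_t\rangle&\le A\big(\tfrac18Q+\tfrac12\|a_k\|^2-\tfrac12\|a_r\|^2\big),\qquad 2\sum_{t=r}^{k-1}\|d_t\|^2\le8Q,\\P_k&\le-A\langle a_k,\tilde m+\tfrac78a_k\rangle\le\tfrac23A\|\tilde m\|^2-\tfrac12A\|a_k\|^2,\\-P_r&=A\|a_r\|^2+A\langle\Delta_r-m_r,m_r\rangle\le A\|a_r\|^2+Av\|m_r\|.\end{aligned}$$

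Sum Lemma 1 and use $\frac43(\frac58A+8)=224$:

$$\sum_{t=r}^{k-1}X_t\le224Q+\tfrac89A\|\tilde m\|^2+\tfrac43Av\|m_r\|+3\delta\mu(k-r).$$

Adding (6) and $X_{r-1}\le v^2/2$ proves the claim. □

### A.3 Proof of Theorem 1

*Proof.* By (4), $P_t\le A\langle m_t-\Delta_t,\Delta_t\rangle\le A\|m_t\|^2/4\le v^2/4$. Hence $M_t\le\frac34v^2$. The equality in (3) gives $q_i^t(\Delta_t)\le M_t+\mu$, so $\mathcal C_i^t(\Delta_t)\le6v^2$.

Rounds $r,\dots,t-1$ split into complete epochs and at most two fragments. Only the first fragment can begin with nonzero momentum. Apart from its $\delta$ term, Lemma 2 bounds a complete epoch by $\frac12v^2-3v^2$, and the two fragments together by $33v^2$. The $\delta$ terms total at most $3\mu=12v^2$. Thus

$$\sum_{k=r}^{t-1}M_k\le45v^2-2v^2N(r,t).$$

Next, $w_i^k\le(1+1/T)\alpha_i^{k+1}$ and $\delta/n\le\alpha_i^k\le1$. Telescoping gives

$$\sum_{k=r}^{t-1}\log(w_i^k/\alpha_i^k)\le1+\log(n(T+1)).$$

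Finally,

$$L_i(\theta_t)-L_i(\theta_r)=\sum_{k=r}^{t-1}\big(q_i^k(\Delta_k)+e_i^k\big)\le\tfrac12v^2+\sum_{k=r}^{t-1}\big(q_i^k(\Delta_k)+e_i^{k-1}\big).$$

Applying (3) and the two preceding bounds completes the proof. □

## B Proof of the Upper Bound

### B.1 Progress within an Epoch

By (1) and convexity of $q_i^t$, any step satisfies

$$L_i(u)\ge L_i(\theta_t)+q_i^t(u-\theta_t)\ge L_i(\theta_{t+1})-\tfrac12\|\Delta_t\|^2+\langle\nabla q_i^t(\Delta_t),u-\theta_{t+1}\rangle.$$

Every convex combination $G$ of the vectors $\nabla q_i^t(\Delta_t)$ therefore obeys

$$\langle G,\theta_{t+1}-u\rangle\ge\sigma_{t+1}(u)-\tfrac12\|\Delta_t\|^2.\tag{7}$$

**Lemma 3.** *Suppose an epoch, complete or not, takes $N$ rounds from $\theta$ to $\theta'$, and $\sigma_t(u)\ge\bar\sigma\ge258v^2$ at all its iterates. Then some $z$ with $\|z-\theta'\|\le2v$ satisfies*

$$\|z-u\|^2\le\|\theta-u\|^2-2^{-12}\bar\sigma N(N-1).$$

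*Proof.* The case $N=0$ is trivial. Number the rounds from $0$ and put $V_t=\langle m_t,\theta_t-u\rangle$, so $V_0=0$. For $t\le N-2$, (4) gives $m_{t+1}-m_t=-G_t/2048$. By (7),

$$V_{t+1}-V_t=\langle m_{t+1}-m_t,\theta_{t+1}-u\rangle+\langle m_t,\Delta_t\rangle\le-\frac{\bar\sigma-v^2/2}{2048}+\frac{v^2}{16}\le-2^{-12}\bar\sigma.$$

Set $z_t=\theta_t-8m_t$ for $t<N$, and $z=z_N=\theta_N-8\tilde m_N$. Then $z_{t+1}-z_t=m_t$, so for $t<N$,

$$\|z_{t+1}-u\|^2-\|z_t-u\|^2=2V_t-15\|m_t\|^2\le-2^{-11}\bar\sigma t.$$

Sum over $t$ and note that $\|8\tilde m_N\|\le7v/16+v\le2v$. □

### B.2 Proof of Theorem 2

*Proof.* A steepest descent step minimizes $\max_i\mathcal C_i^t(\Delta)$. Its certificates are nonpositive, so no loss increases. Its optimality condition is $\Delta_t=-G$ for some $G$ as in (7). Hence $\|\theta_{t+1}-u\|^2+2\sigma_{t+1}(u)\le\|\theta_t-u\|^2$. After $T_0$ such steps,

$$\|\theta_{T_0}-u\|^2+2T_0\,\sigma_{T_0}(u)\le1\qquad\text{whenever }\|u\|\le1.\tag{8}$$

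Let $v^2=c_1\min\{\tau,B/\log(n\kappa)\}$ for a small absolute constant $c_1$. It suffices to succeed in $O(\Phi(v^2))$ rounds. If $v\le\epsilon$, then $\lceil\kappa/2\rceil$ descent steps succeed by (8), and $\Phi(v^2)\ge\kappa\sqrt{\log2}$.

Suppose $v>\epsilon$, so that $\Phi(v^2)\ge\sqrt{\log2}/v$. Take $T_0=\lceil1/v\rceil$ descent steps, followed by $T=\lceil200\Phi(v^2)\rceil$ rounds of the carry-over bargain. Since $T\le200\kappa+1$, we have $\Lambda=O(\log(n\kappa))$ independently of $c_1$. Choose $c_1$ so that

$$6v^2\le\tau,\qquad(2\Lambda+516)v^2\le B\le\epsilon.$$

The trajectory is then admissible by Theorem 1.

Assume that some $u$ with $\|u\|\le1$ has $\sigma_{T_0+T}(u)>\epsilon$. Let epochs $0,\dots,J-1$ be the complete ones and let epoch $J$ be the possibly empty remainder. Write $N_j$ for their lengths. By Theorem 1, every iterate of epoch $j$ satisfies

$$\sigma_t(u)\ge\epsilon-\Lambda v^2+2v^2(J-j-1)\ge\bar\sigma_j:=\tfrac\epsilon2+2v^2(J-j)\ge258v^2.$$

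In particular $\sigma_{T_0}(u)>0$. Then (8) gives $\|\theta_{T_0}-u\|\le1$ and $\bar\sigma_0\le v/2$, whence $J\le1/(4v)$.

By Lemma 3, every epoch starts within $1+2vJ\le\frac32$ of $u$. At the end of a complete epoch, passing from $z$ to $\theta'$ therefore adds at most $6v$ to the squared distance. Telescoping,

$$2^{-12}\sum_{j=0}^J\bar\sigma_jN_j(N_j-1)\le1+6vJ\le\tfrac52.$$

Comparison with an integral gives

$$\sum_{j=0}^J\frac1{\bar\sigma_j}\le\frac2\epsilon+\frac1{2v^2}\log\Big(1+\frac v\epsilon\Big)\le3\Phi(v^2)^2.$$

By Cauchy–Schwarz, $\sum_j(N_j-1)_+\le176\,\Phi(v^2)$. Also $J+1\le2\Phi(v^2)$. Thus $T=\sum_jN_j\le178\,\Phi(v^2)$, a contradiction. □

## C Proof of the Lower Bound

Auxiliary symbols in this appendix are independent of those in Appendices A and B.

**Proposition 1.** *Let $2^{23}\epsilon\le\eta\le\sqrt\epsilon$. Suppose that (a) $\tau\le\eta^2$, or (b) $n\ge\kappa\,2^{12+3B/\eta^2}$. Then $T^\star\ge c\,\eta^{-1}\sqrt{\log(\eta/\epsilon)}$ for an absolute constant $c>0$.*

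*Proof of Theorem 3.* If $\kappa<2^{46}$, then $\Phi\le2^{46}$, and $T^\star\ge1$ by Section 3.1. Otherwise apply Proposition 1 with $\eta=\max\{2^{23}\epsilon,\sqrt\gamma\}$, where $\gamma=\tau$ in case (a) and $\gamma=12B/\log_2n$ in case (b). Condition (b) holds because $\kappa2^{12}n^{1/4}\le n$ when $n\ge\kappa^2\ge2^{92}$. For either value of the maximum, $\Phi(\gamma)=O(\eta^{-1}\sqrt{\log(\eta/\epsilon)})$. Changing $\gamma$ by a constant factor changes $\Phi(\gamma)$ by at most a constant factor. □

To prove the proposition, fix a rule that is admissible and succeeds in $T$ rounds on every instance. Let $K\ge1$ be the largest integer with $2^{20}8^K\epsilon\le\eta$. Then $26K\ge\log_2(\eta/\epsilon)$. Set

$$\ell=\frac1{4\sqrt K},\qquad W=\frac\ell{40},\qquad\lambda=\big(3+\lceil B/\eta^2\rceil\big)\eta,\qquad D=\frac{3\lambda}\eta.$$

Since $\lambda\le5\epsilon/\eta\le5\cdot2^{-20}8^{-K}$ and $W^2\ge2^{-14-K}$,

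$$3\eta\le\lambda,\qquad B\le\lambda\eta,\qquad4^K\lambda\le W^2/12.\tag{9}$$

We show that $T\ge KW/(20\eta)=\sqrt K/(3200\eta)$.

### C.1 A Chain of Hidden Directions

For $c\ge0$, let $\varphi_c(x)=\int_0^x\min\{r_+,c\}\,dr$. This function is convex, nondecreasing, $1$-smooth, and $c$-Lipschitz. It vanishes for $x\le0$ and equals $x^2/2$ on $[0,c]$. Put $\chi=\varphi_W/W$. Then $x-W/2\le\chi(x)\le x_+$, with equality on the left for $x\ge W$.

For orthonormal $h_1,\dots,h_K$, define the following functions of $\theta$:

$$x_k=\langle h_k,\theta\rangle,\qquad y_1=3\ell,\qquad\psi_k=y_k-\chi(y_k-x_k),\qquad y_{k+1}=2\psi_k-\ell.$$

Each $\psi_k$ is a concave nondecreasing function of $(y_k,x_k)$, and $\nabla\psi_k=(1-\chi')\nabla y_k+\chi'h_k$. By induction, $\psi_k$ is concave, $\|\nabla\psi_k\|\le2^{k-1}$, and $\nabla\psi_k$ is $(2\cdot4^k/W)$-Lipschitz. For the last claim, the constant at level $k$ is at most twice the previous one plus $(2^{k-1}+1)^2/W$. Moreover,

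$$\psi_k\le x_k+W/2,\quad\text{with equality if }y_k\ge x_k+W.\tag{10}$$

Let $L_0=-\eta2^{-K}\psi_K$. It is convex and $\frac12$-smooth, and its gradient has norm at most $\eta$. Its certificate forces

$$\|\Delta_t\|\le2\eta+\sqrt{2\tau}\le3\eta+B/(2\eta)\le\lambda.\tag{11}$$

**Choosing the directions.** Work in a sufficiently large dimension. Let $t_1=0$, and let $t_{k+1}$ be the first time with $\psi_k>\ell/2$, or $\infty$ if there is none up to $T$. At time $t_k$, before answering, choose $h_k$ orthogonal to the earlier directions and to all iterates so far. Choose any directions left at the end of the run in the same way. Since $x_k=0$ up to time $t_k$, (10) gives $t_{k+1}>t_k$ whenever $t_k$ is finite.

If $t<t_{k+1}$ and $j>k$, then $x_j(\theta_t)=0$ and, inductively, $y_j(\theta_t)\le0$. Hence $\psi_j=y_j$ and $\nabla\psi_j=\nabla y_j$ at $\theta_t$. The answers therefore do not depend on unchosen directions, and

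$$\psi_K(\theta_t)-\ell=2^{K-k}(\psi_k(\theta_t)-\ell)\qquad(t<t_{k+1}).\tag{12}$$

Two further facts follow from (10). First, if $t_{k+1}$ is finite, $x_k$ goes from $0$ to more than $19W$ between $t_k$ and $t_{k+1}$. Second, if $u$ has $x_k(u)\in[2\ell,2\ell+W]$ for all $k$, then by induction

$$y_k(u)\ge3\ell,\qquad\psi_k(u)=x_k(u)+W/2.\tag{13}$$

For such a $u$,

$$t_{K+1}>T\quad\Longrightarrow\quad L_0(\theta_T)-L_0(u)\ge\tfrac32\eta2^{-K}\ell>\epsilon.\tag{14}$$

**Case (a).** Give every player the loss $L_0$. The point $u=2\ell\sum_kh_k$ has norm $\frac12$, so success requires $t_{K+1}\le T$. Steps have length at most $4\eta$ by (11). Hence $T\ge19KW/(4\eta)$, which proves this case.

### C.2 The Absent Players

In case (b), place $J=\lfloor3W/\lambda\rfloor$ *tolls* on each direction $k$, at positions $c=10W+3\lambda j$ for $0\le j<J$. Each toll has its own hidden string $\omega\in\{0,1\}^D$ and its own variables $\xi_b$, $b\in\{0,1\}^D$. Each $\xi_b$ is $\Omega$ times a separate coordinate of $\theta$, and the $h_k$ are chosen orthogonal to these coordinates. The large constant $\Omega$ is specified in Section C.3.

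Let $d(a,b)$ be the length of the longest common prefix of two strings, and let $\Gamma=2^{D+1}T$. Add a player with loss $L_0+F$ for each function $F$ below.

| Player | One for each | $F$ |
|---|---|---|
| Wall | direction $k$ | $\frac12\varphi_W(x_k-2\ell)$ |
| Gate | direction $k$ | $\frac{2\eta}W\chi\big(\chi(x_k)-\frac34y_k\big)$ |
| Payer | toll | $\lambda\big(\sum_b\xi_b-\psi_k\big)$ |
| Ratchet | toll and string $b$ | $-\Gamma\xi_b$ |
| Claimant | toll and string $a$ | $\frac12\big[\varphi_{\eta d(a,\omega)}(x_k-c)-\eta\sum_bd(a,b)\xi_b\big]$ |

Increasing $\xi_b$ compensates the claimants close to $b$. The payer limits total compensation to the distance traveled, and the ratchets make it irreversible.

Every $F$ is convex. The gate is $(4\eta4^K/W^2)$-smooth and the payer is $(2\lambda4^K/W)$-smooth. By (9), every $F$ is $\frac12$-smooth, so Assumption 1 holds. Since $KJ\le KW/\eta\le\kappa/160$, the number of players is at most $6KJ2^D\le\kappa2^D\le n$. Fill the remaining places with copies of $L_0$. No answer depends on an unchosen $h_j$, because each function applied directly to $x_j$ in the table has zero derivative at $x_j=0$.

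**Choosing the strings.** The *crossing* of a toll starts when first $x_k\ge c$ and ends when first $x_k\ge c+2\lambda$. Number its iterates $0,\dots,N$ and define

$$Z_t=\max_{r\le t}x_k(\theta_r)-c,\qquad\beta_{t,b}=\big(\xi_b(\theta_{t+1})-\xi_b(\theta_t)\big)_+,$$

$$\beta_t=\sum_b\beta_{t,b},\qquad\Pi_t=\sum_{r<t}\sum_bd(\omega,b)\beta_{r,b}.$$

When $x_k-c\le m\eta$, the claimants' values and gradients depend only on the first $m$ digits of $\omega$. In particular, no digit is needed before the crossing.

Before answering at time $t<N$, fix the first $\lceil Z_t/\eta\rceil$ digits. At time $N$, fix the rest. Choose each new digit so that the average of $\Pi_t$ over uniform unfixed digits does not increase; one of its two values has this property. With $m$ digits fixed, the average of $d(\omega,b)$ is at most $m+1$ for every $b$. Consequently,

$$\eta\Pi_N\le\sum_{t<N}(Z_t+2\eta)\beta_t.\tag{15}$$

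Digits still unfixed at the end of the run are set arbitrarily. This yields one instance consistent with all answers, so the trajectory is admissible and succeeds on it.

We have $\psi_1(0)\ge0$, so (12) gives $L_0(0)-L_0(\theta_t)\le\eta\ell/2$ for $t<t_{K+1}$. Applying the forgetting bound to $L_0+F$ and to $L_0$ yields

$$F(\theta_t)-F(\theta_r)\le2B+\eta\ell/2\le\eta\qquad(r\le t<t_{K+1}).\tag{16}$$

### C.3 Every Toll Must Be Crossed

**Lemma 4.** *We have $t_{K+1}\le T$.*

*Proof.* Suppose not. The walls vanish at $0$ and $\eta<W^2/4$, so (16) gives $x_k(\theta_T)<2\ell+W$.

Define $u$ by $x_k(u)=\max\{x_k(\theta_T),2\ell\}$, and let $\rho_k=x_k(u)-x_k(\theta_T)\ge0$. For each toll on direction $k$, set $\xi_\omega(u)=\xi_\omega(\theta_T)+\rho_k$ and $\xi_b(u)=\xi_b(\theta_T)$ for $b\ne\omega$. All other components of $u$ are zero.

Then $F(u)\le F(\theta_T)$ for every player:

- Walls are unchanged, and ratchets do not increase.
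- Gates are nonnegative and vanish at $u$, by (13) and $2\ell+W\le\frac94\ell$.
- Payers do not increase, since $\psi_k(u)-\psi_k(\theta_T)\ge\rho_k$ by (10) and (13).
- Claimants do not increase, since $\varphi_{\eta d(a,\omega)}$ is $\eta d(a,\omega)$-Lipschitz.

By (14), $\sigma_T(u)>\epsilon$.

It remains to bound $\|u\|$. By (11) and (16), at $\theta_T$ each toll has $\xi_b\ge-\eta/\Gamma$ and $\sum_b\xi_b\le2^K\lambda T+1$. Also $\rho_k\le\lambda T+2\ell$. These bounds do not involve $\Omega$. We may therefore fix $\Omega$ in advance so large that the toll coordinates contribute at most $\frac12$ to $\|u\|^2$. The directions $h_k$ contribute at most $K(2\ell+W)^2<\frac12$. Thus $\|u\|\le1$, contradicting success. □

### C.4 Every Crossing Is Slow

**Lemma 5.** *Every crossing takes $N\ge\lambda/(40\eta)$ rounds.*

*Proof.* By (11), $0\le Z_0<\lambda$ and $2\lambda\le Z_N<3\lambda$. Since $c+3\lambda\le19W$, (10) shows that the crossing lies strictly between $t_k$ and $t_{k+1}$.

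We first show that $\psi_k=x_k+W/2$ throughout the crossing. The gate vanishes at time $t_k$, where $x_k=0$ and $y_k>0$. By (16), the argument of its outer $\chi$ stays at most $W$, which gives $y_k\ge\frac43x_k-2W$. Equality therefore holds in (10) whenever $x_k\ge9W$. In particular, $\psi_k\ge10.5W$ at the start of the crossing.

By (12), $L_0$ equals $-\eta2^{-k}\psi_k$ plus a constant during the crossing. Hence $\psi_k$ can fall by at most $2^kB/\eta\le W$. Thus $x_k\ge\psi_k-W/2\ge9W$ throughout, as required.

It follows that, for any time $r$ of the crossing with $x_k(\theta_r)\ge c$, every $F$ satisfies

$$F(\theta_N)-F(\theta_r)\le B+\eta2^{-k}\cdot3\lambda\le\tfrac52\lambda\eta.\tag{17}$$

By (16) for the ratchets, all downward moves of this toll's variables during the crossing total at most $2^DT\eta/\Gamma=\eta/2$. Given $j<N$, apply (17) to the payer at a time $r\le j$ attaining $Z_j$. This gives

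$$\sum_{t=j}^{N-1}\beta_t\le\sum_b\big(\xi_b(\theta_N)-\xi_b(\theta_r)\big)+\tfrac\eta2\le Z_N-Z_j+3\eta.$$

Write $z_t=Z_{t+1}-Z_t\ge0$. We have shown that every tail sum of $\beta_t-z_t$ is at most $3\eta$. For $t<N$, the weights $Z_t+2\eta$ are nonnegative, nondecreasing, and at most $3\lambda$. Summation by parts in (15) yields

$$\eta\Pi_N\le\sum_{t<N}(Z_t+2\eta)z_t+9\lambda\eta\le\sum_{t<N}Z_tz_t+15\lambda\eta.$$

Now apply (17) with $r=0$ to the claimant $a=\omega$. Since $\eta d(\omega,\omega)=3\lambda$, its first term is quadratic on the relevant range, and

$$\tfrac12(Z_N^2-Z_0^2)-\eta\Pi_N\le5\lambda\eta.$$

Using $\frac12(Z_N^2-Z_0^2)=\sum_tZ_tz_t+\frac12\sum_tz_t^2$, we obtain $\sum_tz_t^2\le40\lambda\eta$. Since $\sum_tz_t\ge\lambda$, Cauchy–Schwarz gives $N\ge\lambda/(40\eta)$. □

*Proof of Proposition 1, case (b).* By Lemma 4, all $KJ$ tolls are crossed. Crossings on different directions occupy different intervals $(t_k,t_{k+1})$. On one direction, each crossing ends before the next starts, because $Z_N<3\lambda$. Lemma 5 and $J\lambda\ge2W$ give

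$$T\ge\frac{KJ\lambda}{40\eta}\ge\frac{KW}{20\eta}=\frac{\sqrt K}{3200\,\eta}.\qquad\square$$
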